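# A SHORT PROOF OF LUENBERGER'S THEOREM ON THE CONJUGATE RESIDUAL METHOD

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The conjugate residual method solves the equation

$$Ax=b, \tag{1.1}$$

where $A$ is a real, symmetric, nonsingular $n\times n$ matrix, by reducing

$$E(x)=\|Ax-b\|^2 \tag{1.2}$$

along successive $A^2$-orthogonal directions. For positive definite $A$ it goes back to Hestenes and Stiefel [1], [2]. When $A$ is indefinite, as in the Lagrange equations of a constrained quadratic problem, a step may have length zero, and the usual recurrence then yields no new direction. Luenberger [3] supplied a second recurrence for this event. His main theorem lists seven relations satisfied by the resulting scheme, and from them he deduces a minimization property and termination within $n$ steps. His proof carries the relations together through an induction that treats the two recurrences separately.

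Later treatments of indefinite systems rest on the three-term recurrence of Lanczos [4]; see [5]–[10]. The closest to Luenberger's scheme are the variants of Fletcher [6] and Chandra [7] and the hybrid algorithm of Ashby, Manteuffel and Saylor [8]. To reach his theorem by this route, one constructs the Lanczos vectors for the inner product $(x,A^2y)$ and shows that each of his recurrences produces nonzero multiples of them. For the second recurrence this requires identifying the stalled residual, up to a factor, with the preceding direction. The recent analysis of Lim, Liu and Roosta [11] excludes steps of length zero by assumption.

In this paper we prove the relations, the minimization property and finite termination, in exact arithmetic, by induction on one assertion: the directions form an orthogonal basis of the Krylov subspace. The two recurrences are the cases $m=1$ and $m=2$ of a single formula, and one argument proves orthogonality for both. No auxiliary sequence is constructed, and the stalled residual need not be identified with a direction. The cases are separated only to show that the new direction is nonzero, and the two identities used for this are themselves part of the theorem.

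The tools are classical. Krylov subspaces appear in the standard proof for conjugate gradients [12], and the use of symmetry to shorten a Gram–Schmidt step is due to Lanczos [4] (see also [13]). Identity (2.6) below is in [3], proved there once for each recurrence. Our contribution is the arrangement that lets one argument cover the whole scheme.

One formula in [3] needs a correction, because its denominator is zero immediately after a use of the second recurrence. We prove a version that always holds and agrees with the printed one whenever the latter is defined. An example is given in § 3. In § 4 we observe that, with a modified stopping test, the same proof applies to symmetric matrices of deficient rank.

**2. The scheme and its properties.** We write $\theta$ for the zero vector, use square brackets for linear spans, and put

$$\langle x,y\rangle=(Ax,Ay)=(x,A^2y).$$

Since $A$ is nonsingular, this is an inner product.

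*Conjugate residual scheme* [3]. Choose $x_1$ and put $r_1=b-Ax_1$. For $k=1,2,\dots$, stop if $r_k=\theta$, and otherwise perform step $k$ as follows. The first direction is $p_1=r_1$. For $k\ge2$ and $\alpha_{k-1}\ne0$,

$$p_k=r_k-\beta_kp_{k-1},\qquad \beta_k=\frac{\langle r_k,p_{k-1}\rangle}{\langle p_{k-1},p_{k-1}\rangle}. \tag{2.1a}$$

For $k\ge2$ and $\alpha_{k-1}=0$,

$$p_k=Ar_k-\gamma_kp_{k-1}-\delta_kp_{k-2},\qquad
\gamma_k=\frac{\langle Ar_k,p_{k-1}\rangle}{\langle p_{k-1},p_{k-1}\rangle},\quad
\delta_k=\frac{\langle Ar_k,p_{k-2}\rangle}{\langle p_{k-2},p_{k-2}\rangle}, \tag{2.1b}$$

the last term being absent when $k=2$. In all cases,

$$\alpha_k=\frac{(r_k,Ap_k)}{\langle p_k,p_k\rangle},\qquad x_{k+1}=x_k+\alpha_kp_k,\qquad r_{k+1}=r_k-\alpha_kAp_k. \tag{2.1c}$$

Thus $r_k=b-Ax_k$ throughout.

DEFINITION. The $k$th *Krylov subspace* is $K_k=[r_1,Ar_1,\dots,A^{k-1}r_1]$, with $K_0=\{\theta\}$.

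These subspaces increase with $k$, and $AK_k\subset K_{k+1}$.

THEOREM 1. *Let $A$ be symmetric and nonsingular. No denominator in* (2.1) *vanishes, and for all steps $i,j$ that are performed (so that $r_i,r_j\neq\theta$):*

(a) $(p_i,A^2p_j)=0$ *for* $i\ne j$.

(b) $(r_i,Ap_j)=0$ *for* $i>j$.

(c) $Ap_i\in[p_1,\dots,p_{i+1}]$ *and* $r_i\in[p_1,\dots,p_i]$, *where $p_{i+1}=\theta$ if step $i$ is the last.*

(d) $(r_i,Ar_j)=0$ *for* $i\ne j$.

(e) *If $\alpha_{i-1}\ne0$, then*

$$(r_i,Ap_i)=(r_i,Ar_i),\qquad \beta_i=-\frac{(r_i,Ar_i)}{(r_{i-1},Ap_{i-1})}.$$

*The denominator is nonzero, and it equals $(r_{i-1},Ar_{i-1})$ whenever that number is nonzero.*

(f) *If $\alpha_{i-1}=0$, then $\alpha_i>0$.*

(g) $p_i\ne\theta$.

*Proof.* We show by induction that, for every step $k$ that is performed,

$$p_1,\dots,p_k\ \text{ is a basis of }K_k,\text{ orthogonal for }\langle\cdot,\cdot\rangle. \tag{2.2}$$

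This is clear for $k=1$. Let $k\ge2$ and $r_k\ne\theta$, and assume (2.2) for all smaller indices. In particular, the denominators needed to form $p_k$ are positive.

For $j\le i\le k$ we have $r_i=r_j-\sum_{l=j}^{i-1}\alpha_lAp_l$. Taking $j=1$ shows that $r_i\in K_i$. For $j<i$, pairing with $Ap_j$ gives $(r_i,Ap_j)=(r_j,Ap_j)-\alpha_j\langle p_j,p_j\rangle=0$. Hence, for $i\le k$,

$$r_i\in K_i,\qquad (r_i,Av)=0\quad\text{for all }v\in K_{i-1}. \tag{2.3}$$

Put $m=1$ if $\alpha_{k-1}\ne0$ and $m=2$ if $\alpha_{k-1}=0$. In either case $r_k=r_{k-m+1}$, and the recurrence in use reads

$$p_k=z-\sum_{\substack{k-m\le j<k\\ j\ge1}}\frac{\langle z,p_j\rangle}{\langle p_j,p_j\rangle}\,p_j,\qquad z=A^{m-1}r_k. \tag{2.4}$$

Since $r_k=r_{k-m+1}\in K_{k-m+1}$, we have $z\in K_k$, and so $p_k\in K_k$. For $j<k-m$ we have $A^mp_j\in K_{k-1}$, so symmetry and (2.3) give

$$\langle z,p_j\rangle=(r_k,A(A^mp_j))=0. \tag{2.5}$$

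The sum in (2.4) may therefore be extended over all $j<k$. It is then a full Gram–Schmidt step, so $p_k$ is orthogonal to $p_1,\dots,p_{k-1}$ for $\langle\cdot,\cdot\rangle$.

It remains to see that $p_k\ne\theta$. Since $p_k-z\in K_{k-1}$, (2.3) gives

$$(r_k,Ap_k)=(r_k,A^mr_k). \tag{2.6}$$

If $m=2$, the right side is $\|Ar_k\|^2>0$, so $p_k\ne\theta$. If $m=1$, then

$$(r_k,Ap_k)=(r_{k-1},Ap_k)=-\beta_k(r_{k-1},Ap_{k-1}). \tag{2.7}$$

The first equality uses (2.1c) and $\langle p_{k-1},p_k\rangle=0$. The second uses (2.1a) and $(r_{k-1},Ar_k)=0$, which follows from (2.3). The factor $(r_{k-1},Ap_{k-1})$ is nonzero, being the numerator of $\alpha_{k-1}$. Thus $p_k=\theta$ would force $\beta_k=0$ and hence $r_k=p_k=\theta$, contrary to assumption.

We now have $k$ nonzero orthogonal vectors in $K_k$, whose dimension is at most $k$. They form a basis, and the induction is complete.

The relations can now be read off. Parts (a) and (g) are contained in (2.2). Parts (b), (c) and (d) follow from (2.2), (2.3) and $AK_i\subset K_{i+1}$. If step $i$ is the last, (c) uses instead $\alpha_iAp_i=r_i\ne\theta$, which puts $Ap_i$ in $K_i$. Part (f) is (2.6) with $m=2$, and the formulas in (e) are (2.6) and (2.7) with $m=1$.

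For the last clause of (e), suppose that $(r_{i-1},Ar_{i-1})\ne0$. If $i=2$, then $p_1=r_1$ and there is nothing to prove. If $i>2$, then $r_{i-1}\ne r_{i-2}$ by (d), so $\alpha_{i-2}\neq0$, and the first formula of (e) applies to step $i-1$. ∎

The two principal consequences follow as in [3].

THEOREM 2. *Let $A$ be symmetric and nonsingular. After each step $k$, the point $x_{k+1}$ is the unique minimizer of $E$ on $x_1+[p_1,\dots,p_k]=x_1+K_k$.*

*Proof.* The point lies in this set by (2.1c). For $v\in K_k$ we have $(r_{k+1},Av)=0$, by (b) or because $r_{k+1}=\theta$. Hence $E(x_{k+1}+v)=E(x_{k+1})+\|Av\|^2$. ∎

THEOREM 3. *Let $A$ be symmetric and nonsingular. From any $x_1$, the scheme reaches the solution of* (1.1) *in at most $n$ steps.*

*Proof.* By (2.2) the directions are linearly independent, so at most $n$ steps are performed. The scheme stops only at a zero residual. ∎

**3. Steps of length zero.** In [3] the formula in part (e) is printed as

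$$\beta_i=-(r_i,Ar_i)/(r_{i-1},Ar_{i-1}), \tag{3.1}$$

under the sole hypothesis $\alpha_{i-1}\ne0$. Theorem 1 proves (3.1) whenever its denominator is nonzero. If $\alpha_{i-2}=0$, however, then $r_{i-1}=r_{i-2}$ and that denominator vanishes by (d). According to (2.6), the correct denominator is then $\|Ar_{i-1}\|^2$.

This case does occur. Take

$$A=\begin{bmatrix}0&1&0\\1&0&1\\0&1&1\end{bmatrix},\qquad b=(1,0,0)^t,\qquad x_1=\theta.$$

The scheme gives

$$\alpha_1=0,\qquad r_2=b,\qquad p_2=(0,1,0)^t,\qquad \alpha_2=\tfrac12,\qquad r_3=(\tfrac12,0,-\tfrac12)^t.$$

Here $(r_3,Ar_3)=\tfrac14$ and $(r_2,Ar_2)=0$, so (3.1) fails for $i=3$ even after its denominator is cleared. On the other hand $(r_2,Ap_2)=1$, and both (2.1a) and our part (e) give $\beta_3=-\tfrac14$. The scheme itself is unaffected, since it computes $\beta_i$ from (2.1a).

The identification of a stalled residual with a direction, which is an ingredient of the proof in [3], now comes as a consequence. Suppose that $\alpha_k=0$. By (f), either $k=1$ or $\alpha_{k-1}\ne0$, and in the latter case (2.7) gives $\beta_k=0$. Thus

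$$p_k=r_k=r_{k+1}. \tag{3.2}$$

The vector $Ar_{k+1}=Ap_k$ is therefore already available for (2.1b). This is the fact used in [3] to implement each step with one multiplication by $A$.

**4. Matrices of deficient rank.** The induction of § 2 makes very little use of the nonsingularity of $A$. The following statement is obtained in [11] for the ordinary recurrence, under the assumption that no direction of zero curvature is met. Forsgren and Odland [10] reach a least squares solution without that assumption, by a different recurrence.

THEOREM 4. *Let $A$ be any real symmetric matrix, and let the scheme* (2.1) *be stopped as soon as $Ar_k=\theta$. Then no denominator vanishes, at most $\operatorname{rank}A$ steps are performed, and the final point minimizes $E$ over the whole space.*

*Proof.* The form $\langle\cdot,\cdot\rangle$ is now only semidefinite, so we add to (2.2) the assertion that $Ap_1,\dots,Ap_k$ are nonzero. This holds for $k=1$ by the stopping test. It makes the denominators positive and orthogonal directions independent, and the derivation of (2.3)–(2.7) is unchanged.

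Suppose that $Ap_k=\theta$ at a step $k\ge2$. If $m=2$, then (2.6) gives $Ar_k=\theta$. If $m=1$, then (2.7) gives $\beta_k=0$, and again $Ar_k=Ap_k=\theta$. Both conclusions contradict the stopping test, so the induction goes through.

The vectors $Ap_k$ are thus nonzero, mutually orthogonal elements of the range of $A$, and their number is at most $\operatorname{rank}A$. At the final point $x$ the residual $r$ satisfies $Ar=\theta$, whence $E(x+v)=E(x)+\|Av\|^2$ for every $v$. ∎
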